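\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\Rel}{\mathrm{Rel}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Feature Relevance and Learning for SHAP\\ via a Reverse Jensen Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SHAP value of a feature averages signed differences of predictions over a random background point. Global importance is summarized by the $p$th absolute moment of this average, and confidence intervals for such moments have recently become available. When features are dependent, it is unclear what a small moment certifies, since the average could be small through cancellation alone.

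We prove that averaging over the background loses at most a constant factor. Under the overlap condition used to learn SHAP curves, Jensen's inequality can be reversed for every $1<p<\infty$, with a constant independent of both the model and the dimension $d$. Consequently, the $L^p$ error from dropping a feature is at most $O(d)$ times the $L^p$ norm of its SHAP curve, which is optimal. The usual choice $p=1$ is an exception: there the factor can be exponential in $d$ under arbitrarily weak dependence. We then show that the SHAP curve can be learned without estimating the $2^d$ coalition density ratios. The price is a factor $d$ on the approximation error of the function class, and we prove that this factor is unavoidable. For a randomized feature, no nuisance estimates are needed, and we obtain a finite-sample test of relevance.
\end{abstract}

\section{Introduction}\label{sec:intro}

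Features are routinely ranked and discarded according to the size of their SHAP values~\cite{lundberg}. Let $X\in\R^d$ have law $P$, and let $f$ be either a fitted model or the regression function $\mu_0(x):=\E[Y\mid X=x]$. The Shapley value of feature $a$ at a point $x$, relative to one background point $z$, is
\begin{equation}\label{eq:psi}
\psi_a(x,z;f):=\frac1d\sum_{S\subset[d]\setminus\{a\}}\binom{d-1}{|S|}^{-1}\big\{f(x_{S\cup a},z_{-(S\cup a)})-f(x_S,z_{-S})\big\}.
\end{equation}
With $X'$ an independent copy of $X$, the (marginal) SHAP curve and its powers are
\[
\phi_a(x):=\E[\psi_a(x,X';f)],\qquad \theta_p:=\E|\phi_a(X)|^p .
\]
Whitehouse, Sawarni and Syrgkanis~\cite{wss} construct confidence intervals for $\theta_p$ and give a method for learning $\phi_a$. They leave nonparametric tests of feature relevance as an open direction.

Suppose such an interval shows that $\theta_p$ is small. May the feature be dropped? The cost of dropping it is measured by
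\[
\Rel_p(f):=\big\|f(X)-\E[f(X)\mid X_{-a}]\big\|_{L^p(P)}.
\]
In particular, $\Rel_2(\mu_0)^2$ is the increase in optimal prediction error, known as the LOCO parameter~\cite{lei,verdinelli}. For independent features, the functional ANOVA decomposition diagonalizes the map $f\mapsto\phi_a$ and answers the question. For dependent features that diagonalization is lost, and to our knowledge only the case of an identically zero curve had been settled~\cite{bfl}.

The difficulty is cancellation across background points. Jensen's inequality gives $\theta_p\le \E|\psi_a(X,X';f)|^p$, and for a general kernel there is no converse. Our main theorem gives a converse for the kernel~\eqref{eq:psi}. If $P$ satisfies the overlap condition (B1) of~\cite{wss} with constant $\kappa$, then for $1<p<\infty$,
\begin{equation}\label{eq:headline}
\E|\psi_a(X,X';f)|^p\le K(p,\kappa)\,\theta_p\qquad\text{for every $d$ and every $f\in L^p(P)$.}
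\end{equation}

\subsection{Our Contributions}

\begin{enumerate}
\item In Section~\ref{sec:regular}, we prove~\eqref{eq:headline} in a stronger form that also allows the background law to change. It implies
\[
K^{-1}\theta_p^{1/p}\le \Rel_p(f)\le Kd\,\theta_p^{1/p}.
\]
The factor $d$ is already necessary for independent features, so dependence costs only a constant. The ANOVA formula for $\theta_p$ also survives dependence, up to a constant factor.
\item In Section~\ref{sec:irregular}, we show that the range of $p$ is sharp. For the mean absolute SHAP, the constant in~\eqref{eq:headline} and the ratio $\Rel_1/\theta_1$ can both be $e^{cd}$, however close $\kappa$ is to one. For bounded models we still obtain $\Rel_2^2\le Kd^2\theta_1$.
\item In Section~\ref{sec:learning}, we learn $\phi_a$ with two nuisances: the conditional law of $X_a$ and the conditional mean of $Y$, each given $X_{-a}$. If the first is known, the second need not be estimated. We prove that the resulting dependence on approximation error is optimal, and we give a test of $\phi_a=0$ that has finite-sample level and uniform power when this conditional law is known.
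\end{enumerate}

\subsection{Related Work}

The closest work is that of Bhattacharjee, Frohnapfel and von Luxburg~\cite{bfl}. They show that, without overlap, $\phi_a$ can vanish on the support of $P$ although $f$ depends on $x_a$. By triangularizing the SHAP operator, they prove that vanishing on the product of the marginal supports does imply irrelevance. Their quantitative bound, $\Rel_2^2\le d^2\theta_1$ for $[0,1]$-valued models, requires replacing $P$ throughout by the product of its marginals. We use the same triangular structure, and our main task is to control the inverse uniformly in $d$ for the dependent law itself. The kernel~\eqref{eq:psi} is the baseline Shapley value of~\cite{sundararajan}. For the link between Shapley values and ANOVA, see~\cite{artowen,herren}.

The orthogonal loss of~\cite[Theorem 4.4]{wss} requires estimates of $\mu_0$ and of one density ratio per coalition. We instead invert the SHAP operator and then use the R-loss~\cite{nie,foster}. Our test statistic follows the holdout constructions of~\cite{zhang,lundborg}, and our lower bound couples the design density to the regression as in~\cite{robins}. Morzywo{\l}ek, Gilbert and Luedtke~\cite{morzywolek} test for zero importance using kernel embeddings of conditional importance curves. Gnasso~\cite{gnasso} and Karakulev and Singh~\cite{karakulev} study Shapley values of predictive risk. Those are averages of nonnegative terms, so cancellation does not arise.

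Our proof adapts several classical devices: random signs from the theory of mixing fields~\cite{bradley}, the John--Nirenberg stopping argument~\cite{jn}, Markov's polynomial inequality applied to the noise operator~\cite{eskenazis}, and interpolation between a decaying $L^2$ bound and a weighted bound~\cite{duo}.

\section{Background}\label{sec:back}

\paragraph{Notation}
We assume $d\ge2$. The point $(x_S,z_{-S})$ agrees with $x$ on $S$ and with $z$ elsewhere. We write $P_S$ for the law of $X_S$, and $Q:=P_1\otimes\cdots\otimes P_d$. The operator $E_S$ integrates out the coordinates outside $S$ with respect to $Q$. The symbol $\E_{S\sim t}$ averages over a random set that contains each available coordinate independently with probability $t$. Constants $K$ may change from line to line. They never depend on $d$, on the model, or on the sample size.

\paragraph{Assumptions}
We use condition (B1) of~\cite{wss}.
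\begin{ass}\label{ass:overlap}
There is $\kappa\ge1$ such that $\kappa^{-1}P\le P_S\otimes P_{-S}\le\kappa P$ for every $S\subset[d]$.
\end{ass}
This holds with $\kappa=\max\{C/c^2,C^2/c\}$ if $P$ has a density with values in $[c,C]$ relative to some product probability measure. Features may be discrete or continuous. Every marginal of $P$ inherits the assumption. Hence $\rho:=dP/dQ$ exists and lies in $[\kappa^{-d},\kappa^d]$. Its marginals $\rho_B:=E_B\rho$ satisfy $\rho_{\{i\}}=1$ and
\begin{equation}\label{eq:split}
\kappa^{-1}\rho_B\rho_{B'}\le\rho_{B\cup B'}\le\kappa\rho_B\rho_{B'}\qquad\text{for disjoint }B,B'.
\end{equation}

\paragraph{Shapley Values and the ANOVA Decomposition}
Every $Q$-integrable $h$ has a unique expansion $h=\sum_U h_U$, where $h_U$ depends only on $x_U$ and has $Q$-mean zero in each of those coordinates~\cite{hoeffding}. For $h\in L^2(Q)$ the terms are orthogonal. The operator $L:=\sum_i(I-E_{-i})$ multiplies $h_U$ by $|U|$. Define
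\[
M:=I+L,\qquad \calS_th(x,z):=\E_{S\sim t}\,h(x_S,z_{-S}),\qquad \calS:=\int_0^1\calS_t\,dt .
\]
These definitions make sense on any set of coordinates. In the main text, $M$ and $\calS$ act on the coordinates other than $a$. Since the Shapley weights equal $\int_0^1t^{|S|}(1-t)^{d-1-|S|}dt$~\cite{owen}, writing $f_u:=f(u,\cdot)$ for the section at $x_a=u$ gives
\begin{equation}\label{eq:owen}
\psi_a(x,z;f)=\calS f_{x_a}(x_{-a},z_{-a})-\calS f_{z_a}(x_{-a},z_{-a}).
\end{equation}
For a background law $P'$, we set
\[
\phi_a^{P'}(x):=\int\psi_a(x,z;f)P'(dz),\qquad A_{P'}h:=\int\calS h(\cdot,z)P'_{-a}(dz).
\]
Thus $\phi_a=\phi_a^P$. Also $A_Q=M^{-1}$, and so $\phi_a^Q=\sum_{U\ni a}f_U/|U|$.

\section{Feature Relevance and Powers of SHAP}\label{sec:powers}

We first treat $p>1$, where Jensen's inequality can be reversed, and then turn to the mean absolute SHAP.

\subsection{Relevance When $p>1$}\label{sec:regular}

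\begin{theorem}[Reverse Jensen inequality]\label{thm:main}
Let $P$ satisfy Assumption~\ref{ass:overlap}, let $1<p<\infty$, and put $q:=p/(p-1)$. Let $P'\ll P$ be a probability measure with $\|dP'/dP\|_{L^q(P)}\le D$. There is $K=K(p,\kappa,D)$ such that, for every $f\in L^p(P)$ and $a\in[d]$,
\[
D^{-1}\|\phi_a^{P'}\|_{L^p(P)}\le\|\psi_a(\cdot,\cdot\,;f)\|_{L^p(P\otimes P)}\le K\|\phi_a^{P'}\|_{L^p(P)}.
\]
\end{theorem}

Taking $P'=P$ gives~\eqref{eq:headline}. The proof has two ingredients. Assumption~\ref{ass:overlap} compares $P$ with a product of two marginals, and iterating it down to $Q$ costs a factor $\kappa^d$. The first ingredient removes this cost at the level of moments. We prove it in Appendix~\ref{app:moments}.

\begin{lemma}\label{lem:moments}
Under Assumption~\ref{ass:overlap}, $\KL(P\|Q)\le2\kappa^5$, and $\int\rho^r\,dQ\le K(r,\kappa)$ for every $r\in\R$.
\end{lemma}

The second ingredient inverts $A_{P'}$. The operator $A_{P'}M-I$ strictly lowers the order of ANOVA terms, so it is nilpotent. Its norm need not be small, however, and the obvious bound on its Neumann series is exponential in $d$. We show that its powers decay factorially, like those of a Volterra operator, uniformly in $d$.

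\begin{prop}\label{prop:inverse}
In the setting of Theorem~\ref{thm:main}, there are $K=K(p,\kappa)$ and $\gamma=\gamma(p)>0$ such that $\calS M$ has norm at most $K$ from $L^p(P_{-a})$ to $L^p(P_{-a}\otimes P_{-a})$. Moreover, on $L^p(P_{-a})$,
\[
\max\big\{\|(A_{P'}M-I)^m\|,\ \|(MA_{P'}-I)^m\|\big\}\le\frac{(KD)^m}{(m!)^{\gamma}}\qquad(m\ge1).
\]
\end{prop}

Appendix~\ref{app:powers} proves this proposition and the remaining results of this section, including the following description of what $\theta_p$ measures.

\begin{cor}\label{cor:relevance}
Let $P$ satisfy Assumption~\ref{ass:overlap}, let $1<p<\infty$, and let $f\in L^p(P)$. With $K=K(p,\kappa)$, the following hold.
\begin{enumerate}
\item \textit{(ANOVA Formula)} $K^{-1}\theta_p\le\E\big|\sum_{U\ni a}f_U(X)/|U|\big|^p\le K\theta_p$.
\item \textit{(Relevance)} $K^{-1}\theta_p^{1/p}\le\Rel_p(f)\le Kd\,\theta_p^{1/p}$. If $f$ is a sum of functions of at most $k$ features each, then $d$ may be replaced by $k^2$.
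\item \textit{(Subpopulations)} If $P'\le CP$ is a probability measure, then $\int|\phi_a^{P'}|^p\,dP'\le KC^2\theta_p$.
\item \textit{(Background Size)} If $p=2$ and $X_1',\dots,X_m'$ are i.i.d.\ from $P$, then
\[
\E\Big\|\frac1m\sum_{j=1}^m\psi_a(\cdot,X_j';f)-\phi_a\Big\|_{L^2(P)}^2\le\frac{K\theta_2}{m}.
\]
\end{enumerate}
\end{cor}

Part 2 turns an upper confidence bound for $\theta_p$ into one for the cost of dropping the feature. For tree ensembles of bounded depth, the conversion is dimension-free. In general the factor $d$ is optimal: for uniform signs and $f(x)=\prod_ix_i$, we have $\phi_a=f/d$ and $\Rel_p(f)=1$. By part 4, $O(\epsilon^{-2})$ background points give \emph{relative} error $\epsilon$, however unimportant the feature is.

\begin{remark}
Theorem~\ref{thm:main} also says something about laws that violate Assumption~\ref{ass:overlap}. Suppose only that $\|dP/dQ\|_{L^q(Q)}\le D$. Apply the theorem with $Q$ as the data law and $P$ as the background. Since $f-E_{-a}f=L\phi_a^Q$ and $L$ has norm at most $2d$ on $L^p(Q)$,
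\[
\|f-E_{-a}f\|_{L^p(Q)}\le K(p,D)\,d\,\|\phi_a^P\|_{L^p(Q)}.
\]
This is a quantitative version of the extended-support theorem of~\cite{bfl} that keeps the original background law.
\end{remark}

\subsection{Relevance When $p=1$}\label{sec:irregular}

Under independence, the identity $f-E_{-a}f=L\phi_a$ gives $\Rel_1(f)\le2d\,\theta_1$. One might expect a similar bound when $\kappa$ is close to one. In fact no polynomial bound holds.

\begin{theorem}\label{thm:endpoint}
For every $\kappa>1$ there is $c>0$ with the following property. For all sufficiently large $d$, there are a law $P$ of $d$ binary features satisfying Assumption~\ref{ass:overlap} with constant $\kappa$, and a model $f$ with $\theta_1>0$, such that
\[
\min\big\{\Rel_1(f),\ \E|\psi_a(X,X';f)|\big\}\ge e^{cd}\,\theta_1 .
\]
\end{theorem}

In the example, the SHAP curve is concentrated on a very rare event. A bound on the model restores a guarantee, though not one that is linear in $\theta_1$. Indeed, if $|f|\le1$, then $|\phi_a|\le2$ and $\theta_p\le2^{p-1}\theta_1$. Corollary~\ref{cor:relevance} then gives
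\[
\Rel_p(f)^p\le K(p,\kappa)\,d^p\,\theta_1\qquad(1<p<\infty).
\]
The case $p=2$ extends the quantitative bound of~\cite{bfl} to dependent features.

\section{Learning the SHAP Curve Without Density Ratios}\label{sec:learning}

We now take $f=\mu_0$ and observe i.i.d.\ copies of $(X,Y)$ with $|Y|\le1$. The law $P$ is unknown. We assume only that the SHAP curve is close to a given class $\Phi$, and place no further restriction on $\mu_0$. Since $\phi_a$ evaluates $\mu_0$ under all the laws $P_S\otimes P_{-S}$, it may seem that all their density ratios are needed. Proposition~\ref{prop:inverse} offers another route. We invert each candidate curve to obtain a candidate for the dependence of $\mu_0$ on $x_a$. These candidates can be compared on the observed data.

Let $\pi(\cdot\mid x_{-a})$ be the conditional law of $X_a$, and let $m_0(x_{-a}):=\E[Y\mid X_{-a}=x_{-a}]$. Let $\wh\pi$ and $\wh m$ be estimates from separate data, which we treat as fixed. The operators $\Pi$ and $\wh\Pi$ integrate $x_a$ against $\pi$ and $\wh\pi$. Write $\chi(x_{-a})$ for the square root of the $\chi^2$-divergence of $\wh\pi(\cdot\mid x_{-a})$ from $\pi(\cdot\mid x_{-a})$. For a finite class $\Phi$ of Borel functions, define
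\[
\epsilon_\Phi:=\min_{\phi\in\Phi}\|\phi-\phi_a\|_{L^2(P)},\qquad
\delta:=\big\|\chi\,(\chi+|\wh m-m_0|)\big\|_{L^2(P)}.
\]
The nuisance error $\delta$ is of second order. It vanishes when $\wh\pi=\pi$, whatever $\wh m$ is.

For a point $z$, set
\[
A_zg(x):=\calS g_{x_a}(x_{-a},z_{-a}),\qquad M_zg(x):=d\,g(x)-\sum_{i\ne a}g(z_i,x_{-i}).
\]
When $z\sim P$, these operators have means $A_P$ and $M$, acting with $x_a$ held fixed. Our estimator uses three independent folds of size $n\ge8$.

\begin{enumerate}
\item \textit{(Inversion)} Let $u$ be the $a$th coordinate of one covariate vector in the first fold. From the others, form $k:=\lceil\log_2n\rceil$ disjoint batches of $b:=\lfloor(n-1)/(2k)\rfloor$ pairs. For $\phi\in\Phi$, put $\phi^u(x):=\phi(x)-\phi(u,x_{-a})$ and $g^{(0)}:=0$, and iterate
\begin{equation}\label{eq:iteration}
g^{(j+1)}:=g^{(j)}+\frac1b\sum_{(z,z')\in\text{batch }j}M_z\big(\phi^u-A_{z'}g^{(j)}\big),\qquad 0\le j<k.
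\end{equation}
Truncate $g^{(k)}$ to $[-2,2]$, and let $\calF$ collect the results over $\phi\in\Phi$.
\item \textit{(Selection)} Let $\wh g\in\calF$ minimize the average of $\{Y-\wh m(X_{-a})-(I-\wh\Pi)g(X)\}^2$ over the second fold.
\item \textit{(Output)} Let $\wh\phi$ be the average of $\psi_a(\cdot,X_i;\wh g)$ over the third fold.
\end{enumerate}

\begin{theorem}\label{thm:learning}
Suppose Assumption~\ref{ass:overlap} holds, $|Y|\le1$, $|\wh m|\le1$, $\chi\le C$, and $|\phi|\le2$ for all $\phi\in\Phi$. Then
\[
\E\|\wh\phi-\phi_a\|_{L^2(P)}^2\le K(\kappa,C)\,r_n^2,\qquad\text{where}\quad
r_n^2:=d^2\epsilon_\Phi^2+\frac{\log|\Phi|+d^2\log n}{n}+\delta^2 .
\]
\end{theorem}

For an infinite class containing $\phi_a$, take $\Phi$ to be a net. If the sup-norm entropy at scale $\epsilon$ is $O(s\log(1/\epsilon))$, then $r_n^2=O((s+d^2)\log n/n+\delta^2)$. If it is $O(\epsilon^{-\nu})$, then $r_n^2=O((d^\nu/n)^{2/(2+\nu)}+d^2\log n/n+\delta^2)$. For a randomized feature, these are the usual regression rates in $n$, with no condition on nuisance estimation.

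The factor $d$ multiplying $\epsilon_\Phi$ comes from the inversion. The next theorem shows that no estimator avoids it without exponentially many observations.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $d\ge144$, $n\le2^{d/2}/4$ and $\epsilon>0$. There is a class $\Phi$ of two functions bounded by $2$ such that every estimator based on $n$ observations satisfies
\[
\sup\E\|\wh\phi-\phi_a\|_{L^2(P)}^2\ge c\min\{1,d^2\epsilon^2\}.
\]
The supremum is over laws for which $|Y|\le1$, $\epsilon_\Phi\le\epsilon$, Assumption~\ref{ass:overlap} holds with $\kappa=6$, and $X_a$ is a uniform sign independent of $X_{-a}$.
\end{theorem}

Finally, suppose that $\pi$ is known. Take $\wh\pi=\pi$ and $\wh m=0$, and let $w:=(I-\Pi)\wh g$. On the third fold, compute $T:=\sum_iY_iw(X_i)$ and $V:=\sum_i\Pi(w^2)(X_{i,-a})$.

\begin{cor}\label{cor:test}
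In the setting of Theorem~\ref{thm:learning} with $\pi$ known, fix $\alpha\in(0,1)$ and reject when $T>\sqrt{V/\alpha}$. If $\phi_a=0$ almost surely, the rejection probability is at most $\alpha$, for every $\Phi$. If $\theta_2>0$, it is at least $1-K(\kappa)\,r_n^2/(\alpha\theta_2)$.
\end{cor}

These three results are proved in Appendix~\ref{app:learning}.

\section{Conclusion}

Under overlap, every power $p>1$ of SHAP controls feature relevance as well as it does under independence, up to a dimension-free constant. The first power does not. The same inversion that proves this also removes the coalition density ratios from the problem of learning the SHAP curve.

The results have limitations. Assumption~\ref{ass:overlap} is stronger than the moment condition under which~\cite{wss} obtain confidence intervals. It is also restrictive in high dimension: by Lemma~\ref{lem:moments} it bounds the total correlation, much as strict overlap limits covariate imbalance in causal inference~\cite{damour}. Our constants grow rapidly with $\kappa$, and we make no claim that the estimator is computationally efficient. It would be useful to know whether a version of~\eqref{eq:headline} holds under the weaker moment condition, and whether the term $d^2\log n/n$ in Theorem~\ref{thm:learning} can be reduced.

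\appendix

\section{Proofs from Section~\ref{sec:powers}}\label{app:powers}

We first prove weighted bounds for $\calS$, then invert the SHAP operator, and finally construct the example for $p=1$. We use Lemma~\ref{lem:moments}, whose proof in Appendix~\ref{app:moments} does not depend on this appendix.

\subsection{Weighted Estimates}

The estimates in this subsection hold on any set of coordinates, since Assumption~\ref{ass:overlap} passes to marginals. We write $P$, $Q$ and $\rho$ for the corresponding objects on that set. For a complex-valued function $F$ of $m$ points, $1<r<\infty$ and $\beta\in\R$, define
\[
\|F\|_{r,\beta}^r:=\int|F(x^1,\dots,x^m)|^r\prod_{i=1}^m\rho(x^i)^\beta\,Q(dx^i).
\]
Thus $\beta=1$ gives $L^r(P^{\otimes m})$ and $\beta=0$ gives $L^r(Q^{\otimes m})$. We use the same notation for operator norms. Constants here depend only on $(r,\beta,\kappa)$.

The Stein--Weiss theorem~\cite{sw} states the following. Suppose a linear operator has norm at most $C_i$ from $L^{r_i}(u_i\,d\nu)$ to $L^{r_i}(v_i\,d\nu')$ for $i=0,1$, where $1\le r_i<\infty$. Let $0<\eta<1$, and set $1/r=\eta/r_0+(1-\eta)/r_1$ and $u^{1/r}=u_0^{\eta/r_0}u_1^{(1-\eta)/r_1}$, with $v$ defined likewise. Then its norm from $L^r(u\,d\nu)$ to $L^r(v\,d\nu')$ is at most $C_0^\eta C_1^{1-\eta}$.

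Given $(r,\beta)$, choose $\eta=\eta(r)>0$ so small that $1/r=\eta/2+(1-\eta)/r_1$ defines an exponent $r_1\in(1,\infty)$. Define $\beta_1$ by $\beta/r=(1-\eta)\beta_1/r_1$. Then every operator $T$ considered below satisfies
\begin{equation}\label{eq:interp}
\|T\|_{r,\beta}\le\|T\|_{2,0}^{\eta}\,\|T\|_{r_1,\beta_1}^{1-\eta}.
\end{equation}

\begin{lemma}\label{lem:basic}
For all $t\in[0,1]$, $\|\calS_t\|_{r,\beta}\le K$. For each integer $l\ge0$, there is an operator $L_l$ that multiplies $h_U$ by a number $\lambda_l(|U|)$, where $\lambda_l(j)=j$ for $j\le l$ and $|\lambda_l(j)|\le2l^2$ for all $j$. It satisfies $\|L_l\|_{r,\beta}\le Kl^2$ for all $(r,\beta)$.
\end{lemma}

\begin{proof}
Fix $S$. The map $(x,z)\mapsto(y,y'):=((x_S,z_{-S}),(z_S,x_{-S}))$ preserves $Q\otimes Q$. By~\eqref{eq:split}, $\rho(x)^\beta\rho(z)^\beta\le\kappa^{4|\beta|}\rho(y)^\beta\rho(y')^\beta$. Hence Lemma~\ref{lem:moments} gives
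\begin{equation}\label{eq:splice}
\|h(x_S,z_{-S})\|_{r,\beta}^r\le\kappa^{4|\beta|}\|h\|_{r,\beta}^r\int\rho^\beta dQ\le K\|h\|_{r,\beta}^r.
\end{equation}
Averaging over $S$ bounds $\calS_t$. Next, H\"older's inequality gives
\[
|E_Sh(x)|^r\le\int|h(x_S,z_{-S})|^r\rho(z)^\beta Q(dz)\,\Big(\int\rho^{-\beta/(r-1)}dQ\Big)^{r-1}.
\]
So $\|E_S\|_{r,\beta}\le K$, by~\eqref{eq:splice} and Lemma~\ref{lem:moments}. The same bound holds for $T_u:=\E_{S\sim u}E_S$, which multiplies $h_U$ by $u^{|U|}$.

Markov's inequality states that $|g'(1)|\le2l^2\max_{[0,1]}|g|$ for real polynomials $g$ of degree at most $l$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\sigma_l$ on $[0,1]$ of total variation at most $2l^2$ with $\int u^j\sigma_l(du)=j$ for $0\le j\le l$. Take $L_l:=\int T_u\,\sigma_l(du)$.
\end{proof}

A superscript $x$ or $z$ will indicate the argument on which an operator acts. For $|U|=k$, we have
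\begin{equation}\label{eq:expand}
\calS_th_U(x,z)=\sum_{V\subset U}t^{k-|V|}(1-t)^{|V|}\,h_U(x_{U\setminus V},z_V).
\end{equation}
The functions $h_U(x_{U\setminus V},z_V)$ are ANOVA terms for $Q\otimes Q$, and different pairs $(U,V)$ give different index sets. They are therefore orthogonal in $L^2(Q\otimes Q)$, and each has norm $\|h_U\|_{2,0}$. The operators $L^x$ and $L^z$ multiply them by $k-|V|$ and $|V|$, respectively. It follows that
\begin{equation}\label{eq:identities}
\calS L=(L^x+L^z)\calS,\qquad \partial_t\calS_t=\frac{L^x\calS_t}{t}-\frac{L^z\calS_t}{1-t}.
\end{equation}

\begin{lemma}\label{lem:derivative}
We have $\|L^x\calS\|_{r,\beta}=\|L^z\calS\|_{r,\beta}\le K$.
\end{lemma}

\begin{proof}
The equality follows from $\calS_th(x,z)=\calS_{1-t}h(z,x)$. Put $G_l:=L_l-L_{l-1}$, so that $L=\sum_{l\ge1}G_l$, a finite sum. The multiplier of $G_l$ vanishes in degrees below $l$ and is bounded by $4l^2$. For $0<s\le1/2$, orthogonality in~\eqref{eq:expand} gives
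\[
\|G_l^z\calS_{1-s}\|_{2,0}^2\le16l^4\max_k\sum_{j\ge l}\binom kj(1-s)^{2(k-j)}s^{2j}\le16l^4s^l .
\]
The last step uses $(1-s)^{k-j}s^j\le s^l$ and the binomial theorem. Lemma~\ref{lem:basic} and Fubini's theorem give $\|G_l^z\calS_{1-s}\|_{r_1,\beta_1}\le Kl^2$. Applying~\eqref{eq:interp} and summing over $l$, we obtain
\begin{equation}\label{eq:smalls}
\|L^x\calS_s\|_{r,\beta}=\|L^z\calS_{1-s}\|_{r,\beta}\le K\sum_{l\ge1}l^2s^{\eta l/2}\le Ks^{\eta/2}.
\end{equation}
This bounds $\int_{1/2}^1L^z\calS_t\,dt$. On the other half of the interval, \eqref{eq:identities} and integration by parts give
\[
\int_0^{1/2}L^z\calS_t\,dt=\int_0^{1/2}\frac{1-t}{t}L^x\calS_t\,dt+\calS_0-\frac12\calS_{1/2}-\int_0^{1/2}\calS_t\,dt .
\]
The first term is bounded by~\eqref{eq:smalls}, since $t^{\eta/2-1}$ is integrable. Lemma~\ref{lem:basic} bounds the rest.
\end{proof}

\subsection{Proof of the Reverse Jensen Inequality}

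\begin{proof}[Proof of Proposition~\ref{prop:inverse}]
We work on the coordinates other than $a$. Let $\Delta$ denote either $\calS M=(I+L^x+L^z)\calS$ or $M^x\calS=(I+L^x)\calS$. Lemmas~\ref{lem:basic} and~\ref{lem:derivative} give $\|\Delta\|_{r,\beta}\le K$ for all $(r,\beta)$. The case $(r,\beta)=(p,1)$ proves the first claim.

Put $\Delta_1h(x,z):=\Delta h(x,z)-h(x)$. Define $\Delta_mh(x,z^1,\dots,z^m)$ recursively, by applying $\Delta_1$ to the $x$ argument of $\Delta_{m-1}h$. The map $h\mapsto h(x)$ is $\calS_1$, so $\|\Delta_1\|_{r,\beta}\le K$. By Fubini's theorem,
\begin{equation}\label{eq:crude}
\|\Delta_m\|_{r,\beta}\le K^m\qquad\text{for all }(r,\beta).
\end{equation}

We improve this in $L^2(Q)$. Integrate~\eqref{eq:expand} over $t$ and write $j=|V|$. The coefficient of $h_U(x_{U\setminus V},z_V)$ in $\Delta h_U$ is
\[
\binom kj^{-1}\quad\text{if }\Delta=\calS M,\qquad\qquad \frac{k-j+1}{k+1}\binom kj^{-1}\quad\text{if }\Delta=M^x\calS.
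\]
Both coefficients equal one when $j=0$, and both are at most $\binom kj^{-1}$. Hence $\Delta_mh_U$ is a linear combination of the functions $h_U(x_{V_0},z^1_{V_1},\dots,z^m_{V_m})$, where $(V_0,\dots,V_m)$ partitions $U$ and $V_1,\dots,V_m$ are nonempty. With $j_i=|V_i|$, the coefficient lies between zero and $\binom{k}{j_0,\dots,j_m}^{-1}$. These functions are orthogonal over all $U$ and all partitions, and there are $\binom{k}{j_0,\dots,j_m}$ partitions with given sizes. Separating the cases $j_0=0$ and $j_0\ge1$ yields
\[
\|\Delta_m\|_{2,0}^2\le\max_k\{c_m(k)+c_{m+1}(k)\},\qquad
c_m(k):=\sum_{\substack{j_1+\dots+j_m=k\\ j_1,\dots,j_m\ge1}}\binom{k}{j_1,\dots,j_m}^{-1}.
\]
Since $\binom kj\ge\binom k2$ for $2\le j\le k-2$, we have
\begin{equation}\label{eq:binomial}
\sum_{j=1}^{k-1}\binom kj^{-1}\le\frac4k\qquad(k\ge2).
\end{equation}
Now $c_1\le1$, and $c_m(k)=0$ for $k<m$. For $k\ge m\ge2$,
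\[
c_m(k)=\sum_{j=1}^{k-1}\binom kj^{-1}c_{m-1}(k-j)\le\frac4m\sup_{k'}c_{m-1}(k').
\]
By induction, $c_m\le4^{m-1}/m!$, and so $\|\Delta_m\|_{2,0}^2\le4^m/m!$. Interpolating this bound with~\eqref{eq:crude} through~\eqref{eq:interp} gives
\[
\|\Delta_m\|_{p,1}\le K^m/(m!)^{\eta/2}.
\]

Finally, integrate each of $z^1,\dots,z^m$ in $\Delta_mh$ against $P'_{-a}$. The result is $(A_{P'}M-I)^mh$ for the first choice of $\Delta$, and $(MA_{P'}-I)^mh$ for the second. By conditional Jensen, $dP'_{-a}/dP_{-a}$ has $L^q(P_{-a})$ norm at most $D$. H\"older's inequality therefore bounds the $L^p(P_{-a})$ norm of the result by $D^m\|\Delta_mh\|_{p,1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The left inequality is H\"older's inequality. For the right one, Proposition~\ref{prop:inverse} shows that $A_{P'}M$ has inverse $\sum_{m\ge0}(I-A_{P'}M)^m$, of norm at most $K(p,\kappa,D)$. Since $M^{-1}=(A_{P'}M)^{-1}A_{P'}$, we have $\calS=\calS M\,(A_{P'}M)^{-1}A_{P'}$. Thus
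\begin{equation}\label{eq:core}
\|\calS h\|_{L^p(P_{-a}\otimes P_{-a})}\le K\|A_{P'}h\|_{L^p(P_{-a})}.
\end{equation}

Let $\tau:=f-E_{-a}f$. By~\eqref{eq:owen}, replacing $f$ with $\tau$ leaves $\psi_a$ unchanged, and $\phi_a^{P'}(x)-A_{P'}\tau_{x_a}(x_{-a})$ does not depend on $x_a$. As $\int\tau_u\,P_a(du)=0$, it follows that
\[
A_{P'}\tau_{x_a}(x_{-a})=(I-E_{-a})\phi_a^{P'}(x).
\]
We now use $P\le\kappa P_a\otimes P_{-a}$, then~\eqref{eq:core}, and then the fact that $E_{-a}$ contracts $L^p(P_a\otimes P_{-a})$:
\begin{align*}
\|\psi_a\|_{L^p(P\otimes P)}^p
&\le2^p\kappa^2\int\|\calS\tau_u\|^p_{L^p(P_{-a}\otimes P_{-a})}P_a(du)\\
&\le K\int\|A_{P'}\tau_u\|^p_{L^p(P_{-a})}P_a(du)
\le K\|\phi_a^{P'}\|^p_{L^p(P_a\otimes P_{-a})}.
\end{align*}
Since $P_a\otimes P_{-a}\le\kappa P$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:relevance}]
By Lemma~\ref{lem:moments}, $\|dQ/dP\|_{L^q(P)}^q=\int\rho^{1-q}dQ\le K$. Applying Theorem~\ref{thm:main} with $P'=P$ and with $P'=Q$ proves part 1.

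Each evaluation of $f$ in~\eqref{eq:psi} has $L^p(P\otimes P)$ norm at most $\kappa^{1/p}\|f\|_{L^p(P)}$. Subtracting a function of $x_{-a}$ from $f$ does not change $\psi_a$. Hence
\begin{equation}\label{eq:easy}
\theta_p^{1/p}\le2\kappa^{1/p}\Rel_p(f).
\end{equation}
Conversely, with $L$ acting on all $d$ coordinates,
\[
\Rel_p(f)\le2\|f-E_{-a}f\|_{L^p(P)}=2\|L\phi_a^Q\|_{L^p(P)}.
\]
Each $E_{-i}$ has norm at most $\kappa^{1/p}$ on $L^p(P)$, so $L$ has norm at most $d(1+\kappa^{1/p})$. If $f$ has interactions of order at most $k$, then $L\phi_a^Q=L_k\phi_a^Q$, and Lemma~\ref{lem:basic} applies instead. Together with part 1, this proves part 2.

By Jensen's inequality, the integral in part 3 is at most $\|\psi_a\|^p_{L^p(P'\otimes P')}\le C^2\|\psi_a\|^p_{L^p(P\otimes P)}$. The variance in part 4 is at most $\|\psi_a\|^2_{L^2(P\otimes P)}/m$. Both parts now follow from~\eqref{eq:headline}.
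\end{proof}

\subsection{The Example for $p=1$}

\begin{proof}[Proof of Theorem~\ref{thm:endpoint}]
Put $k=d-1$. For $b\in\R$, let $\nu_b$ be the signed measure on $\{0,1\}^k$ with masses $b^{|x|}(1-b)^{k-|x|}$, and write $\wt h(b):=\int h\,d\nu_b$. The map $h\mapsto\wt h$ is a bijection from symmetric functions to polynomials of degree at most $k$. Computing one coordinate at a time gives
\begin{equation}\label{eq:bernstein}
\iint\calS_th\,d\nu_b\,d\nu_{b'}=\wt h\big(tb+(1-t)b'\big).
\end{equation}

Let $b_0=1/(4k)$ and $\epsilon\in(0,1)$. Let $X_a$ be a uniform sign independent of $X_{-a}$, and take
\[
P_{-a}:=(1+\epsilon)\nu_{b_0}-\epsilon\nu_{-b_0}.
\]
We have $|d\nu_{-b_0}/d\nu_{b_0}|\le((1+b_0)/(1-b_0))^k\le e^{2/3}<2$. So $P_{-a}$ is a probability measure whose density relative to $\nu_{b_0}$ lies in $[1-\epsilon,1+3\epsilon]$. Assumption~\ref{ass:overlap} therefore holds once $\epsilon=\epsilon(\kappa)$ is small enough.

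Set $\lambda:=1+2\epsilon$, and define the polynomials
\[
v(y):=\frac{y^k-(-\lambda)^k}{y+\lambda},\qquad G(y):=(y^2-1)v(y)+(-\lambda)^ky .
\]
Let $h$ be the symmetric function with $\wt h(b_0y)=G'(y)$. By~\eqref{eq:bernstein},
\[
\wt{A_Ph}(b_0y)=(1+\epsilon)\frac{G(y)-G(1)}{y-1}-\epsilon\frac{G(y)-G(-1)}{y+1}=(y+\lambda)v(y)+(-\lambda)^k=y^k .
\]
As $A_Ph$ is symmetric, it equals $b_0^{-k}$ at $(1,\dots,1)$ and vanishes elsewhere.

Take $f(x):=x_ah(x_{-a})$. Then $\psi_a=(x_a-z_a)\calS h$ and $\phi_a=x_aA_Ph$, so $0<\theta_1\le1+3\epsilon$. On the other hand,
\[
\iint\calS h\,d\nu_{b_0}\,d\nu_{b_0}=\int h\,d\nu_{b_0}=G'(1)=\frac{1+\epsilon(-\lambda)^k}{1+\epsilon}.
\]
Hence $\Rel_1(f)=\E|h|$ and $\E|\psi_a|=\E|\calS h|$ are both at least $(1-\epsilon)^2|G'(1)|$, which grows exponentially in $d$.
\end{proof}

\section{A Moment Bound Under Overlap}\label{app:moments}

We first split the coordinates into a bounded number of blocks, each of which is nearly independent in total variation. A stopping argument then gives moment bounds within each block.

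\begin{proof}[Proof of Lemma~\ref{lem:moments}]
\emph{Step 1: a Bessel inequality.}
Let $B_1,\dots,B_J$ be disjoint, and let $g_i\in L^2(P_{B_i})$ be real and centered. Fix signs $\sigma_i$, and let $S$ be the union of the blocks with $\sigma_i=1$. Under $P_S\otimes P_{-S}$, the sums $\sum_ig_i$ and $\sum_i\sigma_ig_i$ have the same second moment. Changing measure twice gives $\E(\sum_ig_i)^2\le\kappa^2\E(\sum_i\sigma_ig_i)^2$. Averaging over signs, we get $\E(\sum_ig_i)^2\le\kappa^2\sum_i\E g_i^2$.

For centered $h\in L^2(P)$, take $g_i=\E[h\mid X_{B_i}]$. Then $\sum_i\E g_i^2=\E[h\sum_ig_i]$, and Cauchy--Schwarz yields
\begin{equation}\label{eq:bessel}
\sum_{i=1}^J\E\big[\E[h\mid X_{B_i}]^2\big]\le\kappa^2\,\E h^2 .
\end{equation}

\emph{Step 2: nearly independent blocks.}
Partition $[d]$ into possibly empty blocks $B_1,\dots,B_J,B_1',\dots,B_J'$, and let $S=\bigcup_iB_i$. Define
\[
u:=\frac{dP}{d(P_S\otimes P_{-S})}-1,\qquad u_{ij}:=\frac{dP_{B_i\cup B_j'}}{d(P_{B_i}\otimes P_{B_j'})}-1 .
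\]
Work in $L^2(P_S\otimes P_{-S})$. The function $u$ is centered in each of its two arguments, $\|u\|^2\le\kappa$, and $u_{ij}$ is its conditional expectation given $(X_{B_i},X_{B_j'})$. Applying~\eqref{eq:bessel} to one argument and then the other gives
\[
\sum_{i,j}\|u_{ij}\|^2\le\kappa^5.
\]
Write $H(B):=\KL(P_B\|Q_B)$. The difference $H(B_i\cup B_i')-H(B_i)-H(B_i')$ is the mutual information between the two blocks. It is at most the corresponding $\chi^2$-divergence, which is $\|u_{ii}\|^2$.

Let $t_J$ be the expectation of $\sum_BH(B)$ when coordinates are assigned independently and uniformly to $J$ blocks. For a uniform assignment to the $2J$ blocks above, symmetry gives $\E\|u_{ii}\|^2\le\kappa^5/J^2$. Therefore
\[
t_J\le t_{2J}+\kappa^5/J.
\]
For fixed $d$, we have $t_J\to0$ as $J\to\infty$, because $H$ is finite and vanishes on sets with at most one element. Iterating gives $t_J\le2\kappa^5/J$. The case $J=1$ is the first claim. For general $J$, Pinsker's inequality supplies a partition into $J$ blocks, each satisfying
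\[
\int|\rho_B-1|\,dQ\le\varepsilon:=2\sqrt{\kappa^5/J}.
\]

\emph{Step 3: moments.}
Fix such a block $B$, and number its coordinates $1,\dots,b$. For each $i$, the sequence $\rho_{(i,k]}$, $i\le k\le b$, is a $Q$-martingale starting at one. By Jensen's inequality, $\int|\rho_{(i,b]}-1|\,dQ\le\varepsilon$. By Doob's inequality, the sequence leaves $[1/2,3/2]$ with $Q$-probability at most $2\varepsilon$.

Set $T_0=0$, and let $T_{j+1}$ be the first $k>T_j$ with $\rho_{(T_j,k]}\notin[1/2,3/2]$, if there is one. Let $N$ be the number of exits. Coordinates are independent under $Q$, so conditioning successively on the stopping times gives $Q(N\ge j)\le(2\varepsilon)^j$.

The stopping times cut $B$ into $N+1$ intervals, the last possibly empty. Each interval has density in $[1/(2\kappa),2\kappa]$, because adding one coordinate changes the density by a factor of at most $\kappa$, by~\eqref{eq:split}. Using~\eqref{eq:split} again to join the intervals gives $\rho_B^r\le G^{N+1}$, where $G:=(2\kappa^2)^{|r|}$. Choose $J=\lceil64\kappa^5G^2\rceil$, so that $2\varepsilon G\le1/2$. Then
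\[
\int\rho_B^r\,dQ\le\sum_{j\ge0}(2\varepsilon)^jG^{j+1}\le2G.
\]
Finally, $\rho^r\le\kappa^{|r|J}\prod_B\rho_B^r$, and the factors are independent under $Q$. Thus $\int\rho^r\,dQ\le(2G\kappa^{|r|})^J$, which depends only on $r$ and $\kappa$.
\end{proof}

\section{Proofs from Section~\ref{sec:learning}}\label{app:learning}

Fix a Borel version of $\mu_0$ bounded by one. Write $R:=I-\Pi$ and $A:=A_P$. Let $\|\cdot\|$ and $\|\cdot\|_*$ be the norms of $L^2(P)$ and $L^2(P_a\otimes P_{-a})$, which agree up to a factor $\sqrt\kappa$.

\subsection{Learning Rates and Testing}

\begin{proof}[Proof of Theorem~\ref{thm:learning}]
We will show that
\begin{equation}\label{eq:target}
\E\|R(\wh g-\mu_0)\|^2\le Kr_n^2 .
\end{equation}
This suffices. By~\eqref{eq:easy}, the SHAP curve of $\wh g$ is within $2\sqrt\kappa\|R(\wh g-\mu_0)\|$ of $\phi_a$. Since $|\psi_a(\cdot,\cdot\,;\wh g)|\le4$, averaging over the third fold adds variance at most $16/n$.

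The left side of~\eqref{eq:target} is at most $9$, and $b\ge n/(K\log n)$. We may therefore assume that $d\epsilon_\Phi\le1$ and that $d/\sqrt b$ is below any fixed positive constant depending on $\kappa$.

\emph{Step 1: inversion.}
Let $\phi\in\Phi$ attain $\epsilon_\Phi$, and put $\tau(x):=\mu_0(x)-\mu_0(u,x_{-a})$. Then $|\tau|\le2$ and $R\tau=R\mu_0$. By~\eqref{eq:owen}, $A\tau=\phi_a^u$. The errors $e_j:=g^{(j)}-\tau$ in~\eqref{eq:iteration} thus satisfy
\[
e_{j+1}=(I-MA)e_j+M(\phi^u-\phi_a^u)+\xi_j ,
\]
where $\xi_j$ is the batch average minus its conditional mean given $u$ and the earlier batches.

For $z\sim P$ and fixed $g$, overlap gives $\E\|A_zg\|_*^2\le\kappa\|g\|_*^2$ and $\E\|M_zg\|_*^2\le4\kappa d^2\|g\|_*^2$. Put $s_j:=(\E\|e_j\|_*^2)^{1/2}$. The $b$ summands are conditionally i.i.d., so
\[
(\E\|\xi_j\|_*^2)^{1/2}\le\frac{Kd}{\sqrt b}(1+s_j).
\]
Since $u\sim P_a$, we also have $\E\|\phi^u-\phi_a^u\|_*^2\le4\kappa\epsilon_\Phi^2$. The operator $M$ has norm at most $Kd$. Proposition~\ref{prop:inverse}, applied for each value of $x_a$, shows that $(I-MA)^m$ has norm at most $K2^{-m}$. Unrolling the recursion gives
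\[
s_l\le K2^{-l}+Kd\epsilon_\Phi+\frac{Kd}{\sqrt b}\Big(1+\max_{j<l}s_j\Big).
\]
We may assume that the last coefficient is at most $1/2$, so induction gives $\max_js_j\le K$. Substituting this bound back yields
\[
s_k^2\le K\big(d^2\epsilon_\Phi^2+d^2\log n/n\big).
\]
Let $g^*\in\calF$ be the truncation of $g^{(k)}$. Truncation cannot increase the distance to $\tau$, so $\E\|R(g^*-\mu_0)\|^2\le\kappa s_k^2$.

\emph{Step 2: selection.}
Condition on the first fold. For $g\in\calF$, define
\[
v_g:=(I-\wh\Pi)(g-\mu_0),\qquad W:=(Y-\mu_0)+(\wh\Pi\mu_0-\wh m).
\]
The loss of $g$ is $(W-v_g)^2$, so $\wh g$ minimizes the empirical mean of $\ell_g:=v_g^2-2Wv_g$.

For any bounded $h$, Cauchy--Schwarz gives $|(\wh\Pi-\Pi)h|\le\chi\,\{\Pi((Rh)^2)\}^{1/2}$. Since $Rv_g=R(g-\mu_0)$ and $\Pi v_g=(\Pi-\wh\Pi)(g-\mu_0)$,
\begin{equation}\label{eq:normeq}
\|R(g-\mu_0)\|\le\|v_g\|\le(1+C)\|R(g-\mu_0)\|.
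\end{equation}
The same inequality gives $|\wh\Pi\mu_0-\wh m|\le\chi+|\wh m-m_0|$. Consequently,
\[
|\E[Wv_g]|=\big|\E[(\wh\Pi\mu_0-\wh m)\,\Pi v_g]\big|\le\delta\|v_g\|,
\]
and so $\big|\E\ell_g-\|v_g\|^2\big|\le\frac14\|v_g\|^2+4\delta^2$.

We have $|v_g|\le6$ and $|\ell_g|\le14|v_g|$. Put $\Gamma:=K(\log(2|\Phi|)+t)/n$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-t}$, the empirical mean of every $\ell_g$ is within $\frac14\|v_g\|^2+\Gamma$ of $\E\ell_g$. On this event, comparing $\wh g$ with $g^*$ gives
\[
\tfrac12\|v_{\wh g}\|^2\le\tfrac32\|v_{g^*}\|^2+8\delta^2+2\Gamma .
\]
Integrating this tail bound over $t$, and then using~\eqref{eq:normeq} and Step 1, proves~\eqref{eq:target}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
If $\phi_a=0$, then $\mu_0=m_0$ almost surely, by Corollary~\ref{cor:relevance}. Condition on $w$ and on the vectors $X_{i,-a}$ in the third fold. The summands of $T$ are independent and centered, since $\Pi w=0$. Their total variance is at most $V$, so Chebyshev's inequality gives the level.

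Now let $\theta_2>0$, and put $\lambda:=\|R\mu_0\|$. By~\eqref{eq:easy}, $\lambda^2\ge\theta_2/(4\kappa)$. By~\eqref{eq:target}, we have $\|w-R\mu_0\|\le\lambda/3$ except with probability $Kr_n^2/\lambda^2$. Given such a $w$, the mean of $T$ is $n\E[wR\mu_0]\ge2n\lambda^2/3$. The variance of $T$ and the mean of $V$ are both at most $n\|w\|^2\le2n\lambda^2$.

Failure to reject requires $T\le n\lambda^2/3$ or $V\ge\alpha n^2\lambda^4/9$. By the inequalities of Chebyshev and Markov, these events have total probability at most $36/(\alpha n\lambda^2)$. Since $r_n^2\ge1/n$, the claim follows.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $k=d-1$ and $\lambda:=\min\{2/3,d\epsilon/36\}$, and let $\Phi:=\{0,\ x\mapsto-\lambda x_a/2\}$. Under the null law, $(X,Y)$ is uniform on $\{\pm1\}^{d+1}$, and $\phi_a=0$.

For the alternatives, draw $g:\{\pm1\}^k\to\{\pm1\}$ uniformly from the odd functions. Let $X_{-a}$ have density $1+g/2$ relative to the uniform law, let $X_a$ be an independent uniform sign, and let $Y\in\{\pm1\}$ have conditional mean
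\[
\mu_0(x)=\lambda x_a\{g(x_{-a})-1/2\}.
\]
Assumption~\ref{ass:overlap} holds with $\kappa=6$. Relative to the null law, $(X,Y)$ has density
\[
1+g(x_{-a})\big(\tfrac12+\tfrac34\lambda x_ay\big).
\]
The product of $n$ such densities averages to one over $g$, unless two of the vectors $x_{i,-a}$ are equal or opposite. That event has null probability at most $n^22^{-k}\le1/8$. Hence the mixture is within total variation distance $1/8$ of the null.

Under an alternative, $\phi_a=\lambda x_a(Ag-1/2)$. Let $\wh g(U)$ now denote the Walsh coefficients of $g$. We use Jensen's inequality, the density bound $3/2$, the expansion~\eqref{eq:expand} for the uniform law, and~\eqref{eq:binomial}, to get
\[
\|Ag\|^2\le\frac94\sum_U\frac{\wh g(U)^2}{(|U|+1)^2}\sum_{j=0}^{|U|}\binom{|U|}{j}^{-1}\le9\sum_U\frac{\wh g(U)^2}{(|U|+1)^2}.
\]
We have $\E\,\wh g(U)^2\le2^{1-k}$. For $N\sim\mathrm{Bin}(k,1/2)$, we also have
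\[
\E\frac1{(N+1)^2}\le\E\frac2{(N+1)(N+2)}\le\frac8{d^2}.
\]
So $\E\|Ag\|^2\le144/d^2$, and $\|Ag\|\le36/d$ with probability at least $8/9$.

Condition the prior on this event. Its total variation distance from the null, as a mixture of sample laws, remains below $1/8+1/9<1/4$. Every remaining alternative has $\epsilon_\Phi\le36\lambda/d\le\epsilon$. Since $d\ge144$, it also has $\|\phi_a\|\ge\lambda/4$, so the norm of $\phi_a$ under the uniform law is at least $\lambda/5$.

Suppose an estimator had risk below $c'\lambda^2$ at all these laws. Consider the test that rejects when the norm of $\wh\phi$ under the uniform law exceeds $\lambda/10$. All the design densities are at least $1/2$, so Markov's inequality bounds the sum of its two error probabilities by $400c'$. The total variation bound forces this sum to exceed $3/4$. Thus the minimax risk is at least a constant times $\lambda^2$, which proves the theorem.
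\end{proof}

\end{document}
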